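# How expensive can links be before six degrees of separation fail?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samoylenko *et al.* proposed to explain the six degrees of separation by a game in which individuals buy links to increase their weighted betweenness. We determine how far this explanation extends for the version of the game in which links are added unilaterally, one at a time, to a connected network of $N$ nodes. Let a link cost $N^\gamma$, with $0<\gamma<1$ fixed and $N$ large, and let a path of length $l$ have weight $l^{-\alpha}$, with $0<\alpha\le1$. Every equilibrium has diameter at most six if $\gamma<2/3$, with no assumption on hubs, whereas explicit equilibria of diameter at least seven exist if $\gamma>2/3$. More generally, the critical exponent for $6m$ degrees of separation is exactly $2m/(2m+1)$, and the largest equilibrium diameter is $3/(1-\gamma)$ up to an additive error of four. That diameter is exactly three for $\gamma<1/2$ and exactly five for $1/2<\gamma<2/3$, so it skips the value six. For $\alpha>1$ the same statements hold when $\gamma<2-\alpha$, while for $\gamma>2-\alpha$ even a path is an equilibrium.

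---

The letters in the experiment of Travers and Milgram that reached their destination did so in about six steps [1]. Watts and Strogatz later showed that a few random shortcuts suffice to make a network small [2], and the Facebook graph turned out to have an average distance below five [3]. In these networks the shortcuts are made by people, who pay for them. It is therefore natural to ask how expensive links can become before the world stops being small.

Samoylenko *et al.* [4] studied a game in which each link costs $c$ and each node earns its betweenness, discounted by path length. They proved two bounds. Nash equilibria have diameter at most six when $c$ is below a constant times $N^{1/3}$. If links can only be added, the final network has diameter at most six provided that the initial one has a hub whose degree is a large enough multiple of $c$. Neither bound was accompanied by a matching example, and we know of no later work that supplies one.

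Rewards for intermediation had been studied by Goyal and Vega-Redondo [5], by Kleinberg *et al.* [6] and, under budget constraints, by Bei *et al.* [7]. Avarikioti *et al.* [8] tested particular topologies in a game that combines betweenness and closeness. Istrate and Bonchiş [9] obtained diameter two for pairwise stable betweenness networks with vanishingly small costs. The dependence of the diameter on a growing cost has mostly been studied in a different game, where agents minimize their sum of distances [10]. There, at cost $N^{1-\varepsilon}$, the ball-growth argument of Demaine *et al.* [11] gives an upper bound exponential in $1/\varepsilon$, and recent equilibria of Alimi *et al.* [12] give a lower bound linear in $1/\varepsilon$.

In this Article we locate the exact cost exponent at which six degrees of separation fail in the link-addition game of Ref. [4], and we do the same for every multiple of six. The upper bounds need no hub, and explicit networks match them.

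## I. Results

### A. The link-addition game

Let $G$ be a connected graph with $N$ nodes. We write $l(s,t)$ for the distance between $s$ and $t$, $\sigma_{st}$ for the number of shortest paths between them, and $\sigma_{st}(v)$ for the number of those that pass through $v$. The benefit of $v$ is

$$
WBC(v)=\sum_{\{s,t\}\not\ni v}\frac{\sigma_{st}(v)}{\sigma_{st}}\,f(l(s,t)),\qquad f(l)=l^{-\alpha},
$$

where $\alpha>0$ is fixed. A node adds a link if this raises its benefit by at least $c$. The other endpoint cannot refuse, and links are never removed.

We call $G$ an *equilibrium* if no node wants to add any single link. This is the condition used in Theorem 3 of Ref. [4]. Let $D(N,c)$ be the largest diameter of a connected equilibrium. Every run of the game ends at an equilibrium, and every equilibrium is the outcome of the run that starts from it. Thus $D(N,c)$ is the worst outcome over all connected initial networks and all orders of play. It is nondecreasing in $c$.

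### B. The critical costs

**Theorem 1.** *Fix $\alpha>0$ and $0<\gamma<1$. Let $N$ be sufficiently large in terms of $\alpha$ and $\gamma$, and put $D=D(N,N^\gamma)$. Suppose first that $\gamma<2-\alpha$, which is automatic for $\alpha\le1$.*

*i) For every integer $m\ge1$,*

$$
D\le 6m\ \text{ if }\ \gamma<\frac{2m}{2m+1},\qquad D\ge 6m+1\ \text{ if }\ \gamma>\frac{2m}{2m+1}.
$$

*ii) $D=3$ if $\gamma<1/2$, and $D=5$ if $1/2<\gamma<2/3$.*

*iii) For every such $\gamma$,*

$$
\frac{3}{1-\gamma}-4\le D\le\frac{3}{1-\gamma}+1 .
$$

*If instead $\gamma>2-\alpha$, then $D=N-1$.*

For the standard weight $\alpha=1$, six degrees of separation thus survive up to cost $N^{2/3}$, twelve up to $N^{4/5}$ and eighteen up to $N^{6/7}$. None of these exponents can be improved. For $\alpha\ge2$, the hub assumption of Ref. [4] cannot be dropped at any cost exponent $0<\gamma<1$.

Theorem 1 is unchanged if agents may add up to $p$ links at once, for any fixed $p$. Its upper bounds also apply to connected Nash equilibria, in which no single additional link is profitable either. All proofs are in the Supplementary Information.

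### C. Why multiples of six?

We outline the mechanism. Put $Q=N/c$, and follow a typical shortest path $z_0,\dots,z_L$. Let $A_i$ and $B_i$ be the effective numbers of sources and of targets served by a node in position $i$.

A link from position $i$ of one path to position $i+2$ of another shortens about $A_iB_{i+2}$ routes. Equilibrium therefore requires $A_iB_{i+2}\lesssim c$.

A link from position $i$ to position $i+1$ creates routes of the same length as the old ones, and takes a share of their traffic. Requiring that this be unprofitable leads to a lower bound, $A_{i+1}B_i\gtrsim NQ$.

Together, the two conditions give $A_{i+3}\gtrsim Q^2A_i$. A network must expand by $Q^2$ every three steps, so the distance from any node to the bulk is at most about $\frac32\log N/\log Q$. The diameter is at most twice that distance, and each factor $Q^2$ in the population allows six more degrees of separation.

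### D. Networks that attain the bounds

The extremal networks are built from the words of length $L$ over an alphabet of size $d$, together with their prefixes and suffixes. Almost all pairs are within distance $L$, but the empty prefix and the empty suffix are at distance $2L-1$.

We replace every nonempty word by a clique of size about $q$. This multiplies the population by $q$ and the gain from shortening routes by $q^2$. It leaves our bound on the gain from sharing routes unchanged, because the competing paths multiply too. For $L\ge4$ the two bounds balance at $q=\sqrt d$, which gives the cost $N^{1-3/(2L+1)}$. At $L=3m+1$, this is exactly the exponent in Theorem 1(i).

## II. Discussion and outlook

For $\alpha\le1$, the mechanism of Ref. [4] keeps the diameter bounded at every cost exponent below one, and it needs no hub to do so. For example, our network with $L=3$ is an equilibrium for every $\gamma>1/2$, although its degrees are $O(\sqrt N)$ and hence far below the cost.

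The number six, however, is not selected by the worst case, which jumps from five to at least seven at $\gamma=2/3$. The simulations of Ref. [4] find diameter six at $\alpha=1$ and $c=0.15\sqrt N$, under a local rule that is more restrictive than the game. By Theorem 1, a sufficiently large network of diameter six still contains a profitable missing link at that cost. Our thresholds on $N$ are not optimized, so this does not apply directly to the sizes simulated.

We have not determined $D$ at the critical exponents themselves, nor its exact value for $2/3<\gamma<2-\alpha$. We also do not claim that our examples resist link deletion or bundles of unbounded size. The sharpness statements concern the link-addition game only.

---

# Supplementary Information

The first Section proves the upper bounds. The second constructs the extremal networks and completes the proof of Theorem 1.

## I. The upper bounds

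### A. Definitions and preliminaries

**Definition 1.** $S_r(z)$ and $\Gamma_r(z)$ are the sets of nodes at distance exactly $r$ and at most $r$ from $z$, respectively. We set $\sigma_{zz}=1$.

**Definition 2.** Given nodes $u,v$, put $\lambda(s,t)=l(s,u)+1+l(v,t)$. The ordered pair $(s,t)$ is *shortened* by $(u,v)$ if $\lambda(s,t)<l(s,t)$, and *tied* if $\lambda(s,t)=l(s,t)$. A shortened pair can exist only if $l(u,v)\ge2$. For $l(u,v)\ge2$, define

$$
\beta(u,v)=\#\{\text{shortened pairs}\}+\sum_{(s,t)\text{ tied}}\min\Big\{1,\frac{\sigma_{su}\sigma_{vt}}{\sigma_{st}}\Big\}.
$$

The first lemma is a quantitative form of Lemma 0 of Ref. [4].

**Lemma 1.** *Let $l(u,v)\ge2$, and add the link $uv$. Only shortened and tied pairs change their contribution to the benefit of either endpoint. Each such pair adds at most $f(\lambda)$, and the total gain of either endpoint is at most $\beta(u,v)$. If $G$ is an equilibrium, then*

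$$
\sum_{\text{shortened}}\big[f(\lambda(s,t))-f(l(s,t))\big]+\sum_{\text{tied}}f(l(s,t))\,\frac{\sigma_{su}\sigma_{vt}}{\sigma_{st}+\sigma_{su}\sigma_{vt}}\le 2c+1. \tag{1}
$$

**Proof.** Since $\lambda(s,t)+\lambda(t,s)\ge2l(s,t)+2$, each unordered pair is counted at most once. Pairs that are not counted keep their shortest paths.

For a shortened pair, all new shortest paths have length $\lambda$ and contain both $u$ and $v$. Unless $(s,t)=(u,v)$, at least one of $u,v$ is an interior node. The income of any such node from the pair rises from at most $f(l(s,t))$ to $f(\lambda)$. The exceptional pair contributes at most 1 to (1).

A tied pair acquires $g=\sigma_{su}\sigma_{vt}$ additional shortest paths. Let $\pi_z$ be the fraction of the old ones that contain $z$, so that $\pi_z=1$ if $z\in\{s,t\}$. The gain of $z\in\{u,v\}$ is

$$
f(l(s,t))\,\frac{g}{\sigma_{st}+g}\,(1-\pi_z).
$$

No old shortest path contains both $u$ and $v$, since they would occupy consecutive positions on it. Hence $\pi_u+\pi_v\le1$.

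The upper bounds follow from $f\le1$. Adding the gains of $u$ and $v$, each of which is less than $c$, gives (1). ∎

For the rest of this Section, $0<\gamma<\min\{1,2-\alpha\}$, $c=N^\gamma$, $Q=N/c$, $G$ is a connected equilibrium, and $N$ is large. Constants depend only on $\alpha$ and $\gamma$. We write $X\lesssim Y$ if $X\le Y(\log N)^{O(1)}$, and $X\ll Y$ if $X\le N^{-\varepsilon}Y$ for some constant $\varepsilon>0$.

**Definition 3.** Let $s,t$ be independent and uniform in a set $T$ of nodes, and let $a$ be a random node on the same finite probability space. Define the random variables

$$
A(a)=\frac1{\Pr(s\mid a)},\qquad B(a)=\frac1{\Pr(t\mid a)},
$$

where the conditional probabilities are evaluated at the observed values. Both are at least 1. Both have expectation at most $N$, since $s$ and $t$ take at most $N$ values.

**Lemma 2.** *Let $\Pr(\mathcal F)\gtrsim1$. Suppose we are given boundedly many "test variables" $W\ge0$ with $\mathbb E[W\mathbf 1_{\mathcal F}]\le1$, and boundedly many "size variables" $Y\ge1$ with $\mathbb E[Y\mathbf 1_{\mathcal F}]\le N^{O(1)}$. Then there is an event $\mathcal E\subseteq\mathcal F$ with $\Pr(\mathcal E)\gtrsim1$, on which every test variable is $\lesssim1$ and every size variable lies in a fixed interval $[2^j,2^{j+1})$.*

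**Proof.** Let there be $k$ variables in all. Discard the outcomes on which one of them exceeds $2k/\Pr(\mathcal F)$ times the bound on its expectation. By Markov's inequality, at least half of the probability of $\mathcal F$ remains. Each size variable now has $O(\log N)$ possible dyadic intervals, and we choose the most probable combination. ∎

We call such an event *regular*. Whenever we choose one, the lists contain all test variables named in the argument, and all path counts and quantities $A(a),B(a)$ that it uses. We also include $A(a)/N$ and $B(a)/N$ as test variables, so that $A(a),B(a)\lesssim N$. On a regular event, we identify each size variable with its value up to a factor of two.

A list of values *occurs on* $\mathcal E$ if it is taken with positive probability within $\mathcal E$. Primes denote an independent copy of the whole experiment.

**Lemma 3.** *Let $a,b$ be random nodes, and let $\mathcal E$ be an event of probability $\delta>0$ on which $A(a)\ge A$ and $B(b)\ge B$, for numbers $A,B$.*

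*a) For some node $u$, at least $\delta A$ values of $s$ occur on $\mathcal E$ together with $a=u$. The analogous statement holds for $t$, $b$ and $B$.*

*b) There are nodes $u,v$ and at least $\delta^4AB/2$ pairs $(s_0,t_0)$ such that each of*

$$
(s,a)=(s_0,u),\qquad (b,t)=(v,t_0),\qquad (s,t)=(s_0,t_0)
$$

*occurs on $\mathcal E$. If $\Pr(\mathcal E\cap\mathcal E'\cap\{l(a,b')\le1\})\le\delta^4/2$, one can take $l(u,v)\ge2$.*

**Proof.** a) Choose $u$ with $\Pr(\mathcal E\mid a=u)\ge\delta$. Each value of $s$ that occurs with $u$ on $\mathcal E$ has conditional probability at most $1/A$.

b) Put $w(s_0,t_0)=\Pr(\mathcal E\mid s=s_0,t=t_0)$. Let $\mathcal K$ be the event that $\mathcal E$ and $\mathcal E'$ hold and $w(s,t')>0$. Two applications of the Cauchy–Schwarz inequality give the standard four-cycle bound

$$
\Pr(\mathcal K)\ge\mathbb E\big[w(s,t)\,w(s',t')\,w(s,t')\,w(s',t)\big]\ge\delta^4 .
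$$

Under the additional hypothesis, remove from $\mathcal K$ the outcomes with $l(a,b')\le1$. In either case, some value $(u,v)$ of $(a,b')$ gives $\mathcal K$ conditional probability at least $\delta^4/2$. Given this value, $s$ and $t'$ are independent. Each value of $(s,t')$ that arises in $\mathcal K$ therefore has conditional probability at most $1/(AB)$. ∎

### B. Main results

#### 1. The diameter is bounded

Since the weights decay with distance, we first need a crude bound on the diameter. This is the only step that uses $\gamma<2-\alpha$. The idea of iterating a growth estimate goes back to Ref. [11].

**Lemma 4.** *The diameter of $G$ is $O(1)$.*

**Proof.** Put $\eta=\min\{1,2-\alpha\}-\gamma>0$, so that $Nr^{1-\alpha}/c\ge N^\eta$ for $1\le r\le N$. Fix an integer $J>1/\eta$, and put $R=6J$. Let $s,t$ be independent uniform nodes of $G$.

Suppose that $\Pr(l(s,t)\ge R)\ge1/2$. Every distance $l\ge R$ satisfies $jr\le l<(j+1)r$ for some power of two $r\ge1$ and some integer $j\in[R,2R)$. There are $O(\log N)$ choices of $(r,j)$. For one of them, the event $\mathcal F=\{jr\le l(s,t)<(j+1)r\}$ has probability $\gtrsim1$.

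Let $Z$ be a maximal set of nodes with mutual distances greater than $2r$. The balls of radius $r$ around its members are disjoint, and each has at least $r$ nodes. Hence $|Z|\le N/r$.

Fix one shortest path for each pair in $\mathcal F$. For $0\le i\le J$, fix a node $z_i\in Z$ within distance $2r$ of the node in position $6ri$ of that path. Outside $\mathcal F$, let $z_i$ be a fixed node of $Z$. Write $A_i=A(z_i)$ and $B_i=B(z_i)$. As $z_i$ is a function of $(s,t)$,

$$
\mathbb E\Big[\frac{N^2}{|Z|A_iB_i}\Big]\le\frac1{|Z|}\sum_{z\in Z}\sum_{s_0,t_0}\Pr(s_0\mid z_i=z)\Pr(t_0\mid z_i=z)\le1 .
$$

Thus $A_iB_i\gtrsim Nr$ on a regular event in $\mathcal F$.

Apply Lemma 3(b) with $a=z_i$ and $b=z_{i+1}$. It gives $\gtrsim A_iB_{i+1}$ pairs at distance at least $jr$ for which

$$
\lambda\le(6ri+2r)+1+\big((j+1)r-1-6r(i+1)+2r\big)=(j-1)r .
$$

Each contributes $\Omega(r^{-\alpha})$ to (1), so $A_iB_{i+1}\lesssim cr^\alpha$. It follows that

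$$
A_{i+1}\gtrsim A_i\,Nr^{1-\alpha}/c\ge N^\eta A_i .
$$

Then $A_J\gtrsim N^{J\eta}$, contradicting $A_J\lesssim N$.

Consequently, some node $v$ has $|\Gamma_R(v)|\ge N/2$. Suppose that $l(u,v)\ge2R+2$. For every $t\in\Gamma_R(v)$, the pair $(u,t)$ is then shortened from at least $R+2$ to at most $R+1$. This contradicts (1), because $c=o(N)$. The diameter is therefore at most $4R+2$. ∎

All path counts are now $N^{O(1)}$, and (1) simplifies to

$$
\beta(u,v)=O(c)\qquad\text{whenever } l(u,v)\ge2. \tag{2}
$$

If $t\in S_\ell(x)$ and $l(z,t)\le\ell-2$, then $(x,t)$ is shortened by $(x,z)$. Hence, for all nodes $x,z$ and all $\ell\ge2$,

$$
|\Gamma_{\ell-2}(z)\cap S_\ell(x)|=O(c). \tag{3}
$$

#### 2. Growth along a random shortest path

Fix an integer $L\ge2$ and a set $T$ with $|T|\gtrsim N$. Let $s,t$ be independent and uniform in $T$, and let $\mathcal F=\{l(s,t)=L\}$. On $\mathcal F$, choose a shortest path $s=z_0,\dots,z_L=t$ uniformly. Outside $\mathcal F$, give all $z_i$ a dummy value. On $\mathcal F$, write

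$$
A_i=A(z_i),\quad B_i=B(z_i),\quad \mu_i=\sigma_{sz_i},\quad \nu_i=\sigma_{z_it},\quad\sigma=\sigma_{st}.
$$

**Lemma 5.** *On a regular event $\mathcal E\subseteq\mathcal F$, the following hold whenever the indices lie between $0$ and $L$:*

$$
A_iB_i\,\mu_i\nu_i\gtrsim N\sigma, \tag{4}
$$

$$
\mu_{i+1}\nu_i\lesssim\sigma, \tag{5}
$$

$$
A_iB_{i+2}\lesssim c. \tag{6}
$$

*Moreover, if $\Pr(\mathcal F\cap\mathcal F'\cap\{l(z_i,z'_{i+1})\le1\})\ll1$ for a given $i$, then*

$$
A_{i+1}B_i\gtrsim NQ. \tag{7}
$$

**Proof.** On $\mathcal F$, the observed triple $(s,t,z_i)$ has probability $\mu_i\nu_i/(|T|^2\sigma)$. Therefore

$$
\mathbb E\Big[\mathbf 1_{\mathcal F}\frac{|T|^2\sigma}{NA_iB_i\mu_i\nu_i}\Big]\le\frac1N\sum_{z}\sum_{s_0,t_0}\Pr(s_0\mid z_i=z)\Pr(t_0\mid z_i=z)\le1,
$$

where $z$ ranges over nodes. This test variable gives (4).

Next, fix $(s,t)$ in $\mathcal F$. Let $a$ and $b$ range over the nodes in positions $i$ and $i+1$ of shortest paths from $s$ to $t$. Then

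$$
\mathbb E\Big[\frac{\mu_{i+1}\nu_i}{\sigma}\,\Big|\,s,t\Big]
=\sum_{a\sim b}\frac{\sigma_{sa}\sigma_{bt}}{\sigma}\cdot\frac{\sigma_{sb}\sigma_{at}}{\sigma}
\le\sum_a\frac{\sigma_{sa}\sigma_{at}}{\sigma}\sum_b\frac{\sigma_{sb}\sigma_{bt}}{\sigma}=1 .
$$

This test variable gives (5). The computation is a counting analogue of the known inequality $I(X_1;X_3)+I(X_2;X_4)\le I(X_1;X_4)+I(X_2;X_3)$ for Markov chains [13].

Lemma 3(b), with $a=z_i$ and $b=z_{i+2}$, gives $\gtrsim A_iB_{i+2}$ pairs that are shortened from $L$ to $L-1$. Now (6) follows from (2).

Finally, apply Lemma 3(b) with $a=z_i$ and $b=z_{i+1}$. By the additional hypothesis we can take $l(u,v)\ge2$. We obtain $\gtrsim A_iB_{i+1}$ tied pairs. For each, $\sigma_{s_0u}\sigma_{vt_0}/\sigma_{s_0t_0}$ is within a constant factor of $\mu_i\nu_{i+1}/\sigma$, which is at most 1. Thus (2) gives

$$
A_iB_{i+1}\mu_i\nu_{i+1}\lesssim c\sigma .
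$$

Multiplying (4) at $i$ and at $i+1$, and using this bound and (5), we get

$$
N^2\sigma^2\lesssim(A_iB_{i+1}\mu_i\nu_{i+1})\,(\mu_{i+1}\nu_i)\,A_{i+1}B_i\lesssim c\,\sigma^2A_{i+1}B_i .
$$

This is (7). ∎

**Theorem 2.** *Let $\ell\ge4$. If some node has at least $N/(\log N)^3$ nodes at distance $\ell$ or more, then*

$$
\Big\lfloor\frac{2\ell+1}{3}\Big\rfloor\le\frac1{1-\gamma}.
$$

**Proof.** Among all nodes $x$ and all $\ell'\ge\ell$, maximize $4^{\ell'}|S_{\ell'}(x)|$. The conclusion for $\ell'$ implies that for $\ell$, so we rename $\ell'$ as $\ell$. Put $T=S_\ell(x)$. Lemma 4 gives $|T|\gtrsim N$.

By maximality, every node has at most $|T|(4^{-1}+4^{-2}+\cdots)=|T|/3$ nodes at distance greater than $\ell$. By (3), it has only $O(c)$ nodes of $T$ within distance $\ell-2$. Hence $\Pr(l(s,t)=L)\ge1/4$ for some $L\in\{\ell-1,\ell\}$. We use the experiment above with this $T$ and $L$.

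We first check the hypothesis of (7). If $l(z_i,z'_{i+1})\le1$, then

$$
l(s,z'_{i+1})\le i+1\qquad\text{and}\qquad l(z_i,t')\le L-i .
$$

The smaller of these two bounds is at most $\lfloor(\ell+1)/2\rfloor\le\ell-2$. Since $s$ is independent of $z'_{i+1}$, and $t'$ is independent of $z_i$, (3) bounds the probability in question by $O(c/|T|)\ll1$.

On a regular event in $\mathcal F$, (7) and (6) now give

$$
A_{i+3}\gtrsim\frac{NQ}{B_{i+2}}\gtrsim Q^2A_i\qquad(0\le i\le L-3). \tag{8}
$$

Also $A_0=1$, while (7) and $B_i\lesssim N$ give $A_1,A_2\gtrsim Q$.

If $L=\ell$, iterating (8) gives $N\gtrsim A_\ell\gtrsim Q^{\lfloor(2\ell+1)/3\rfloor}$.

If $L=\ell-1$, then $l(z_1,t)=l(s,z_{\ell-2})=\ell-2$. By Lemma 3(a) and (3), we have $B_1\lesssim c$ and $A_{\ell-2}\lesssim c$. Thus (7) gives the stronger starting value $A_2\gtrsim Q^2$, and (8) yields $A_j\gtrsim Q^{\lceil2j/3\rceil}$ for $0\le j\le L$. Consequently

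$$
N=Qc\gtrsim Q^{1+\lceil2(\ell-2)/3\rceil}=Q^{\lfloor(2\ell+1)/3\rfloor}.
$$

In both cases, the claim follows from $Q=N^{1-\gamma}$ for large $N$. ∎

#### 3. Three and five degrees of separation

**Theorem 3.** *If $\gamma<1/2$, the diameter of $G$ is at most three.*

**Proof.** Suppose that $l(x,y)=4$. The link $xy$ shortens the route from either endpoint to each neighbor of the other. By (2), both nodes have degree $O(c)$.

After exchanging $x$ and $y$ if necessary, at least $N/2-1$ nodes $t\notin\{x,y\}$ satisfy one of the following:

- $l(y,t)<l(x,t)$;
- $l(y,t)=l(x,t)$ and $\sigma_{yt}\ge\sigma_{xt}$.

For such a $t$, consider the neighbors $u$ of $y$ that lie on shortest paths from $y$ to $t$. In the first case, $(x,t)$ is shortened by $(x,u)$. In the second case it is tied, and $\sum_u\sigma_{ut}=\sigma_{yt}\ge\sigma_{xt}$. Either way, $t$ contributes at least 1 to $\sum_{u\in S_1(y)}\beta(x,u)$. By (2), this sum is $O(c^2)$. Hence $N=O(c^2)$, a contradiction. ∎

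**Theorem 4.** *If $\gamma<2/3$, the diameter of $G$ is at most five.*

**Proof.** The hypothesis says that $c\ll Q^2$. By Theorem 2 with $\ell=4$, every node has fewer than $N/(\log N)^3$ nodes at distance four or more.

Suppose that $l(x,y)=6$. Then $(1-o(1))N$ nodes are at distance exactly three from both $x$ and $y$. Among them, choose a set $T$ of size $\Omega(N/(\log N)^2)$ on which $\sigma_{xs}\in[\xi,2\xi)$ and $\sigma_{ys}\in[\zeta,2\zeta)$, for fixed $\xi,\zeta\ge1$. We may assume that $\xi\le\zeta$.

Put $X_1=|S_1(x)|$, $Y_1=|S_1(y)|$ and $Y_2=|S_2(y)|$. The link $xy$ shortens every pair in $S_1(x)\times S_1(y)$ and in $\{x\}\times S_2(y)$. Hence

$$
X_1Y_1\lesssim c,\qquad Y_2\lesssim c. \tag{9}
$$

Use the experiment of Lemma 5 with $L=3$. In addition, given $s$, independently choose uniform shortest paths $x,x_1,x_2,s$ and $y,y_1,y_2,s$.

*Step 1: the paths from $x$ and $y$.* This step holds on any regular event, whether or not it is contained in $\mathcal F$.

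If a random node $a$ takes at most $n_a$ values, then $|T|/\big(n_aA(a)\Pr(a\mid s)\big)$ has expectation at most 1. These test variables, for $a=x_1,y_1,y_2$, give

$$
A(x_1)\sigma_{x_1s}\gtrsim\frac{N\xi}{X_1},\qquad
A(y_1)\sigma_{y_1s}\gtrsim\frac{N\zeta}{Y_1},\qquad
A(y_2)\sigma_{yy_2}\gtrsim\frac{N\zeta}{Y_2}. \tag{10}
$$

The computation that proves (5), applied to the path from $y$, gives a further test variable and

$$
\sigma_{yy_2}\sigma_{y_1s}\lesssim\zeta. \tag{11}
$$

Let $a$ be a random node that satisfies $l(a,s)=2$ and $l(x,a)\ge2$ on the regular event. Lemma 3(a) gives a node $u$ for which $\gtrsim A(a)$ pairs $(x,s_0)$ are tied by $(x,u)$. By (2),

$$
A(a)\min\{1,\sigma_{as}/\xi\}\lesssim c. \tag{12}
$$

The same holds with $y,\zeta$ in place of $x,\xi$.

Apply the latter version to $a=x_1$. Since $\sigma_{x_1s}<2\xi\le2\zeta$, it gives $A(x_1)\sigma_{x_1s}\lesssim c\zeta$. By (10), $X_1\gtrsim Q\xi/\zeta$, and then (9) gives

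$$
Y_1\lesssim\frac{c\zeta}{Q\xi}. \tag{13}
$$

Now (10) implies $A(y_1)\sigma_{y_1s}/\xi\gtrsim Q^2\gg c$. The minimum in (12) for $a=y_1$ must therefore equal 1, and so $A(y_1)\lesssim c$. On the other hand, (9), (10), (11) and (13) give

$$
A(y_1)A(y_2)\gtrsim\frac{N^2\zeta}{Y_1Y_2}\gtrsim Q^3\xi .
$$

We conclude that

$$
A(y_2)\gtrsim Q^3\xi/c. \tag{14}
$$

*Step 2: balls of radius two are small.* Apply Step 1 to a regular event in the whole probability space. Lemma 3(a) and (3) give $A(y_2)\lesssim c$, so (14) implies $\xi\lesssim c^2/Q^3\ll Q$.

Let $l(x,z)\ge2$. Every $t_0\in\Gamma_2(z)\cap T$ contributes at least $1/(2\xi)$ to $\beta(x,z)$. Hence

$$
|\Gamma_2(z)\cap T|\lesssim c\xi\ll N. \tag{15}
$$

This applies to every node that lies in $T$ or is adjacent to $T$.

It follows that $\Pr(l(s,t)\le2)=o(1)$. We also have $\Pr(l(s,t)\ge4)=O(1/\log N)$, by the first paragraph of the proof. Thus $\Pr(\mathcal F)=1-o(1)$.

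For $a\in\{z_1,y_2\}$, the inequality $l(a,z_2')\le1$ forces $t'\in\Gamma_2(a)$. The node $a$ is adjacent to $s\in T$ and independent of $t'$, so (15) gives

$$
\Pr\big(\mathcal F\cap\mathcal F'\cap\{l(a,z_2')\le1\}\big)\ll1. \tag{16}
$$

*Step 3: a profitable link.* Reversing the path $z_0,\dots,z_3$ preserves its law and exchanges $A_2$ with $B_1$. Hence $\mathcal F\cap\{A_2\ge B_1\}$ has probability at least $1/3$. Choose a regular event inside it. By (16), we may use (7) with $i=1$:

$$
A_2^2\gtrsim NQ=cQ^2\gg c^2 .
$$

The node $z_2$ is adjacent to $t\in T$, so (12) applies to $a=z_2$. Since $A_2\gg c$, it gives $A_2\mu_2\lesssim c\xi$. Using (4) and $\nu_2=1$, we obtain $B_2\gtrsim Q\sigma/\xi$.

Finally, apply Lemma 3(b) with $a=y_2$ and $b=z_2$. By (16), it gives $u,v$ with $l(u,v)\ge2$, and $\gtrsim A(y_2)B_2$ pairs that are tied at distance three. Each contributes $\gtrsim1/\sigma$ to $\beta(u,v)$. By (2) and (14),

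$$
c\gtrsim\frac{A(y_2)B_2}{\sigma}\gtrsim\frac{Q^4}{c}.
$$

This contradicts $c\ll Q^2$. ∎

## II. The extremal networks

### A. The construction

Put $\theta_2=0$, $\theta_3=1/2$, and $\theta_L=1-3/(2L+1)$ for $L\ge4$. In the next theorem, constants depend only on $L$.

**Theorem 5.** *Fix $L\ge2$. For all large $N$, there is a connected graph with $N$ nodes and diameter at least $2L-1$, in which $\beta(u,v)=O(N^{\theta_L})$ whenever $l(u,v)\ge2$. For every $\alpha>0$, it is therefore an equilibrium at all costs above a constant times $N^{\theta_L}$.*

**Proof.** *The graph of words.* Let $d\ge2$. Consider the following list of $2L+1$ sets of positions:

$$
\varnothing,\ [1,1],\ \dots,\ [1,L-1],\ [1,L],\ [2,L],\ \dots,\ [L,L],\ \varnothing .
$$

A node of the graph $H$ is an entry of the list, together with an assignment of letters from $\{1,\dots,d\}$ to its positions. We call the nodes on $[1,a]$ prefixes of length $a$, and those on $[L-b+1,L]$ suffixes of length $b$. Full words are both. The empty prefix $x$ and the empty suffix $y$ are distinct nodes.

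Two nodes are adjacent in each of the following cases:

1. They belong to the same entry and differ in exactly one letter.
2. They belong to consecutive entries and agree on their common positions.
3. They belong to $[1,L-1]$ and $[2,L]$ and agree on their common positions.

Thus $H$ has $n=\Theta(d^L)$ nodes and maximum degree $O(d)$.

Give a prefix of length $a<L$ the height $a$, a suffix of length $b<L$ the height $2L-1-b$, and a full word the height $L-\frac12$. An edge changes the height by at most 1, so $l(x,y)\ge2L-1$.

Two prefixes are within distance $L$: correct the letters of the shorter one, and then extend it. The same holds for two suffixes.

Now take a prefix of length $a<L$ and a suffix of length $b<L$. Correct the prefix on their $\max\{0,a+b-L\}$ common positions, and choose a full word that extends both. Following this word, extend the prefix to length $L-1$, cross an edge of type 3, and shorten the resulting suffix. This takes at most $\max\{L-1,\,2L-1-a-b\}$ steps. Hence a pair at distance greater than $L$ consists of a prefix and a suffix with

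$$
a+b\le L-2. \tag{17}
$$

*Replacing words by cliques.* Let $q=\lfloor(N-2)/(n-2)\rfloor$; our choices of $d$ below ensure that $q\ge1$. Keep $x$ and $y$ as single nodes. Replace every other node by a clique of size $q$ or $q+1$, so that the total is $N$, and replace every edge by a complete bipartite graph. Call the result $G$. Distances between different cliques are those of $H$, and the maximum degree is $\Delta=O(qd)$.

Every pair at distance $r+1$ in $G$ satisfies

$$
\sigma_{st}\ge q^r. \tag{18}
$$

Indeed, the neighbors of $x$ are mutually adjacent, and so are those of $y$. Neither node is therefore interior to a shortest path. On a shortest path with at least two edges, consecutive nodes lie in different cliques. Each of the $r$ interior nodes can thus be replaced by any member of its clique.

*The gain from a link.* Put $w_0=1$, $w_i=qd^i$ for $i\ge1$, and

$$
M=\max_{i+j\le L-2}w_iw_j=
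\begin{cases}1,&L=2,\\ qd,&L=3,\\ q^2d^{L-2},&L\ge4.\end{cases}
$$

Fix $u,v$ with $l(u,v)\ge2$. There are three contributions to $\beta(u,v)$.

- By (17), there are $O(M)$ pairs at distance greater than $L$. Each contributes at most 1.
- A shortened pair at distance at most $L$ has $l(s,u)+l(v,t)\le L-2$. Every ball of radius $i$ has $O(w_i)$ nodes, so there are $O(M)$ such pairs.
- Consider the tied pairs at distance $r+1\le L$. The sum of $\sigma_{su}\sigma_{vt}$ over them is at most the number of pairs of walks from $u$ and from $v$ with total length $r$, which is at most $(r+1)\Delta^r$. By (18), these pairs contribute $O(\Delta^r/q^r)=O(d^r)$.

Altogether, $\beta(u,v)=O(M+d^{L-1})$.

For $L=2$, take $d=2$, which gives $O(1)$. For $L=3$, take $d=\lceil N^{1/4}\rceil$. Then $q=\Theta(d)$, and the bound is $O(N^{1/2})$. For $L\ge4$, take $d=\lceil N^{2/(2L+1)}\rceil$. Then $q=\Theta(\sqrt d)$, and the bound is $O(d^{L-1})=O(N^{\theta_L})$.

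The last assertion of the theorem follows from Lemma 1. ∎

### B. Proof of Theorem 1

Suppose first that $\gamma<2-\alpha$, and let $x,y$ realize the diameter $D$ of an equilibrium. Every node is at distance at least $\ell=\lceil D/2\rceil$ from one of them. If $D\ge7$, Theorem 2 therefore gives

$$
\frac{D-1}{3}\le\Big\lfloor\frac{2\ell+1}{3}\Big\rfloor\le\frac1{1-\gamma}. \tag{19}
$$

i) If $D\ge6m+1$, then $\ell\ge3m+1$, and (19) gives $\gamma\ge2m/(2m+1)$. Conversely, Theorem 5 with $L=3m+1$ gives diameter at least $6m+1$ whenever $\gamma>\theta_L=2m/(2m+1)$.

ii) The upper bounds are Theorems 3 and 4. The lower bounds are Theorem 5 with $L=2$ and $L=3$.

iii) For $D\ge7$, the upper bound is (19). For $D\le6$, it is immediate if $\gamma\ge1/2$, and follows from Theorem 3 otherwise.

The lower bound is trivial if $3/(1-\gamma)\le5$. Otherwise, let $2L+1$ be the largest odd integer smaller than $3/(1-\gamma)$. Then $L\ge2$ and $\theta_L\le1-3/(2L+1)<\gamma$. Theorem 5 gives $D\ge2L-1\ge3/(1-\gamma)-4$.

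Finally, suppose that $\gamma>2-\alpha$, and let $G$ be a path. For given $u,v$, at most $4k$ pairs have $\lambda(s,t)=k$. By Lemma 1, a new link earns at most

$$
4\sum_{k\le N}k^{1-\alpha}=O\big(N^{\max\{0,\,2-\alpha\}}\log N\big)=o(N^\gamma).
$$

The path is therefore an equilibrium, and $D=N-1$. ∎

### C. Several links at once

Fix $p$, and allow a node to add any bundle of at most $p$ links, at cost $c$ each. This can only reduce the set of equilibria, so the upper bounds remain valid.

For the examples, suppose that $v$ adds links to $u_1,\dots,u_k$, with $k\le p$. A shortest path uses at most two of the new links. If a new shortest path from $s$ to $t$ contains $u_i,v,u_j$ in this order, then

$$
l(s,u_i)+2+l(u_j,t)\le l(s,t),
$$

so $(s,t)$ is shortened by $(u_i,u_j)$. Every other pair that is affected is either shortened by one of the single links, or receives the sum of the additional paths created by the links that tie it.

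The gain of $v$ is therefore at most $O(p^2)$ times the single-link bound, both in Theorem 5 and for the path. Since the inequalities on $\gamma$ are strict, all the examples remain equilibria for large $N$, and Theorem 1 is unchanged.
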